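\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{construction}{Construction}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hy}{\hat{y}}
\newcommand{\hc}{\hat{c}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Online Sparse Linear Regression Needs an Analytic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
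In online sparse linear regression, a learner sees a few of the $d$ features of each example and competes with the best $k$-sparse linear regressor. For square loss, \citet{FKK} obtain regret $\poly(d)\sqrt{T}$ from $k+2$ features per round. We determine how far this guarantee extends to other convex losses. With $k+O(1)$ features per round and unlimited computation, regret $\poly(d)T^{1-\delta}$ is achievable for some $\delta>0$ if and only if the loss extends to a bounded holomorphic function on a rhombus whose diagonal is the interval of possible residuals. The best exponent $\delta$ is, up to constant factors, the slope of the widest such rhombus. Thus even infinitely differentiable, strongly convex losses can be unlearnable, and for the smoothed absolute loss $\sqrt{u^2+\rho^2}-\rho$ the best rate is $T^{1-\Theta(\rho)}$. Our algorithm also gives $\tilde O(\sqrt{dkT})$ regret for logistic loss from $k+1$ features. With $2k$ features the need for analyticity disappears: a positive continuous second derivative is enough.
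\end{abstract}

\section{Introduction}

When every feature of an example has to be measured at some expense, a predictor can consult only a few of them. Whoever designs the predictor must also choose a loss function. If the labels contain outliers, square loss is usually replaced by absolute loss, Huber loss, or a smooth approximation to these. When all features are visible, this choice has no bearing on whether learning is possible, since online gradient descent has $O(\sqrt T)$ regret for every convex Lipschitz loss.

\citet{FKK} study prediction from few features through the online sparse linear regression problem. In each round the learner selects $k'$ of the $d$ features, predicts a label from their values, and then sees the true label. Its regret is measured against the best $k$-sparse linear regressor of bounded norm. They set two goals: \emph{no regret}, meaning regret $\poly(d)T^{1-\delta}$ for some $\delta>0$, and polynomial running time. They achieve the first with $k'=k+2$, and prove that the two cannot be achieved together unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Square loss is adopted there as a simplification. We ask which other losses could have been used.

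The answer is that the first goal alone forces the loss to be \emph{real-analytic}. Write the loss as $\phi(\hy-y)$, where the residual $\hy-y$ lies in $[-2,2]$. We show that a no-regret algorithm with $k'=k+O(1)$ exists exactly when $\phi$ has a bounded holomorphic extension to a rhombus with diagonal $[-2,2]$. In particular, analyticity on $[-2,2]$ is sufficient and analyticity on $(-2,2)$ is necessary. So there is no such algorithm for absolute loss or Huber loss, nor for the infinitely differentiable and strongly convex loss $u^2+e^{-1/u^2}$. These lower bounds use no complexity assumption, allow arbitrary nonlinear predictions, and hold for i.i.d.\ examples.

The characterization is quantitative: the best exponent $\delta$ is within constant factors of the slope of the widest admissible rhombus. For example, the pseudo-Huber loss $\sqrt{u^2+\rho^2}-\rho$ with $0<\rho\le1$ is singular at $\pm i\rho$, and its best exponent is $\Theta(\rho)$. For losses with no nearby singularity, such as logistic loss, we obtain regret $O(\sqrt{dkT\log(dT)})$ with $k'=k+1$. Finally, the obstruction is tied to a tight budget. With $k'=k+o(k)$ the loss must still be infinitely differentiable, but with $k'=2k$ every loss with a positive continuous second derivative has a no-regret algorithm.

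\section{Related Work and Known Results}

For square loss and $m=k'-k\ge2$, \citet{FKK} prove a regret bound of $O((d/m)^2\sqrt{kT\log d})$. \citet{Cao} reduce the factor $(d/m)^2$ to $d/m$, prove a lower bound of $\Omega(\sqrt{dT/(kk')})$, and give an upper bound of order $\binom dk^{1/2}\sqrt T\log T$ for $m\le1$. Polynomial-time algorithms are known under assumptions on the features \citep{KKLP,Ito,Li}. All of these results concern square loss.

\citet{Zolghadr} study online probing, in which features are bought at a price. For square loss they run exponential weights over a net of linear regressors, and they importance-weight each monomial of the loss separately. Our algorithm starts from this idea. For general Lipschitz losses their regret bound is exponential in $d$, and they construct an instance of online probing that requires exponential dependence. This leaves open which fixed losses permit polynomial regret against sparse linear regressors.

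In batch learning from partially observed examples, \citet{BHK} prove limits on the attainable precision for absolute and hinge loss. The comparator there may use more features than the learner ever sees together. Here the learner can evaluate any comparator, so the regret is always $o(T)$ for fixed $d$, and the question is the rate. \citet{CSS} use power series to estimate analytic losses from several independent noisy copies of each example. Our learner gets only one view of each example. The nearest analogue of our characterization that we know of is in a different area: \citet{NacuPeres} show that a coin of bias $f(p)$ can be simulated from coins of bias $p$, with exponential tails on the number of tosses, exactly when $f$ is real-analytic.

Several standard tools appear in the proofs. Optimistically biased estimates are familiar from bandit algorithms \citep{ACFS}. Averaging two experts to exploit strong convexity is used by \citet{SaadBlanchard}. Hiding a signal in a parity is a common lower bound device. The link between analyticity and exponentially accurate approximation goes back to Bernstein \citep[see][]{DL}. The second half of the proof of Lemma~\ref{lem:analytic} is a version of Lebeau's inversion formula for the FBI transform \citep[see][]{Delort}, and the first half uses a maximally flat filter \citep{Herrmann}.

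\section{Notation and Setup}

We write $[d]=\{1,\ldots,d\}$, $\|\cdot\|$ for the Euclidean norm, and $\x(S)$ for the restriction of $\x$ to the coordinates in $S$. The normalized central difference is $\nabla_hf(u)=\frac12(f(u+h)-f(u-h))$. If $s_1,\ldots,s_r$ are independent uniform signs, then
\begin{equation}\label{eq:difference}
\nabla_h^rf(u)\ =\ \E\big[s_1\cdots s_r\,f(u+h(s_1+\cdots+s_r))\big].
\end{equation}

A \emph{regression loss} is a convex $1$-Lipschitz function $\phi:\R\to[0,\infty)$ that vanishes at $0$ and nowhere else. Only its values on $[-2,2]$ matter, and we specify particular losses on that interval up to a constant factor.

Apart from the loss, the problem is that of \citet{FKK}. An adversary fixes examples $(\x_t,y_t)\in\R^d\times[-1,1]$ with $\|\x_t\|\le1$. In round $t=1,\ldots,T$, the learner
\begin{enumerate}
\item chooses a set $S_t$ of at most $k'$ coordinates and is shown $\x_t(S_t)$,
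\item predicts $\hy_t\in[-1,1]$ and is shown $y_t$.
\end{enumerate}
The learner may randomize, and its regret is
\[
\E\sum_{t=1}^T\phi(\hy_t-y_t)\ -\min_{\|\w\|_0\le k,\ \|\w\|\le1}\ \sum_{t=1}^T\phi(\w\cdot\x_t-y_t),
\]
where $\|\w\|_0$ counts nonzero coordinates. Let $R_\phi(k,k',d,T)$ be the minimax regret. We compare two numbers.
\begin{enumerate}
\item (Regret exponent) For an integer $m\ge0$, $\delta_m(\phi)$ is the supremum of the $\delta\in[0,1]$ for which there is a constant $K\ge1$ with
\begin{equation}\label{eq:noregret}
R_\phi(k,k+m,d,T)\ \le\ Kd^KT^{1-\delta}\qquad\text{for all $k,T\ge1$ and $d\ge k+m$.}
\end{equation}
\item (Slope of analyticity) $\beta(\phi)$ is the supremum of the $\beta\in(0,1]$ for which the restriction of $\phi$ to $(-2,2)$ extends to a bounded holomorphic function on the rhombus
\[
\Omega_\beta\ =\ \{u+iv:\ |v|<\beta(2-|u|)\}.
\]
If there is no such $\beta$, then $\beta(\phi)=0$.
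\end{enumerate}

\begin{theorem}\label{thm:main}
For every regression loss $\phi$ and every $m\ge0$, we have $\delta_m(\phi)>0$ if and only if $\beta(\phi)>0$. Moreover, if $\phi(u)\ge\mu|u|^p$ on $[-2,2]$ for some $\mu>0$ and $p\ge1$, then
\[
\tfrac1{22}\,\beta(\phi)\ \le\ \delta_m(\phi)\ \le\ C\,p\,(m+1)^{3/2}\,\beta(\phi),
\]
where $C$ is an absolute constant.
\end{theorem}

One can take $p=2$ for every regression loss named in this paper. The pseudo-Huber loss has $\beta(\phi)=\rho/2$ for $\rho\le1$. Theorem~\ref{thm:main} is the combination of Theorems~\ref{thm:sufficient} and~\ref{thm:necessary} below.

\section{Upper bound}

In this section we first give an algorithm for losses that are power series in the prediction:
\begin{equation}\label{eq:series}
\ell(z,y)=\sum_{n\ge0}a_n(y)z^n\quad(|z|\le1),\qquad\text{where}\quad\sum_{n\ge1}n|a_n(y)|\le A\ \text{ for all }y.
\end{equation}
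The coefficients are real, and convexity is not needed. Such a loss is $A$-Lipschitz in $z$. We put $A_n(y)=\sum_{j\ge n}|a_j(y)|$, so that $\sum_{n\ge1}A_n(y)\le A$. We then treat analytic losses by approximation. Like the algorithm of \citet{FKK}, ours is inefficient.

The algorithm runs Hedge on a finite set of regressors. For every $k$-subset $S$ of $[d]$, fix a $1/T$-net of the unit ball of $\R^S$ with at most $(3T)^k$ points. Let $\cW$ be the disjoint union of these nets, and let $S(\w)$ be the subset from which $\w$ came. Then $\ln|\cW|\le\Lambda:=k\ln(3dT)$. Given costs $\hc_t$, Hedge uses the distributions $D_t(\w)\propto\exp(-\eta\sum_{s<t}\hc_s(\w))$. If $|\eta\hc_t|\le1$ always, then for every $\w^*\in\cW$,
\begin{equation}\label{eq:hedge}
\sum_t\E_{\w\sim D_t}\hc_t(\w)\ \le\ \sum_t\hc_t(\w^*)+\frac\Lambda\eta+\eta\sum_t\E_{\w\sim D_t}\hc_t(\w)^2
\end{equation}
\citep[Theorem 2.3]{AHK}.

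A \emph{word} is a sequence $J=(j_1,\ldots,j_n)\in[d]^n$. We write $|J|=n$ and $x_J=\prod_l\x(j_l)$, with $x_J=1$ for the empty word, and we write $J\subseteq S$ if all letters of $J$ lie in $S$. For $\w,\x$ in the unit ball,
\begin{equation}\label{eq:words}
(\w\cdot\x)^n=\sum_{|J|=n}w_Jx_J,\qquad\sum_{|J|=n}x_J^2\le1,\qquad\sum_{|J|=n}|w_Jx_J|\le1.
\end{equation}
In a given round, let $P_J=\Pr_{\w\sim D_t}[J\subseteq S(\w)]$. This is positive whenever $J$ has at most $k$ distinct letters.

Importance-weighting every term $w_Jx_J$ gives estimates with small variance on average over $D_t$, but with no useful bound on their size. Uniform exploration does not repair this, since it may see a word of length $n$ with probability only about $d^{-n}$. Instead, we extend each word one letter at a time and stop as soon as its importance-weighted value is too large. At that point we assume that all of its extensions favor the expert. Every word that we estimate is then one letter longer than a well-behaved word, so exploring a single coordinate suffices.

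Formally, fix $\gamma\in(0,1]$. Call a word $J\subseteq S(\w)$ \emph{tame} for $\w$ if $\gamma|x_I|\le P_I|w_I|$ for every prefix $I$ of $J$, including $J$ itself. The empty word is tame. Call $J\subseteq S(\w)$ a \emph{boundary word} if it is not tame but all its proper prefixes are. For nonempty $J\subseteq S(\w)$ define
\[
c_J(\w)\ =\ \begin{cases}
a_{|J|}(y)\,w_Jx_J&\text{if $J$ is tame,}\\
-A_{|J|}(y)\,|w_Jx_J|&\text{if $J$ is a boundary word,}\\
0&\text{otherwise,}
\end{cases}
\]
where $(\x,y)$ is the current example. The only coordinates of $\x$ that enter $c_J(\w)$ are the letters of $J$. The pseudocode appears as Algorithm~\ref{alg:series}.

\begin{algorithm}[ht]
\caption{\textsc{Sparse regression with a power series loss}\label{alg:series}}
\begin{algorithmic}[1]
\STATE Let $m=k'-k$. If $m\ge1$, set $\kappa=0$ and $\theta=m/d$. If $m=0$, set $\kappa=\frac12T^{-1/3}$ and $\theta=\kappa/(kd)$. Set $\gamma=\frac12\sqrt{\Lambda/(\theta T)}$ and $\eta=\theta\gamma/A$.
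\FOR{$t=1,\ldots,T$}
\STATE Draw $\w_t$ from the Hedge distribution $D_t$.
\STATE With probability $1-\kappa$, let $S_t$ be the union of $S(\w_t)$ and a uniformly random $m$-subset of $[d]$, and predict $\w_t\cdot\x_t$.
\STATE Otherwise, form $S_t$ from $S(\w_t)$ by deleting a uniformly random element and adding a uniformly random element of $[d]$, and predict $0$.
\STATE Let $Q_J$ be the probability, given the past, that $J\subseteq S_t$. Charge each $\w\in\cW$ the cost
\[
\hc_t(\w)\ =\sum_{J\subseteq S(\w)\cap S_t,\ |J|\ge1}c_J(\w)/Q_J .
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:series}
For any loss satisfying \eqref{eq:series}, there is an algorithm with regret at most $5A\sqrt{(d/m)\,kT\ln(3dT)}$ if $k'=k+m>k$, and at most $8Ak\sqrt{d\ln(3dT)}\;T^{2/3}$ if $k'=k$.
\end{theorem}
\begin{proof}
We prove the bound $5A\sqrt{\Lambda T/\theta}+\kappa AT$, which implies both claims. If $\gamma>1$ this exceeds the trivial bound $2AT$, so assume $\gamma\le1$ and run Algorithm~\ref{alg:series}. Fix a round, condition on the past, and suppress $t$ and $y$.

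Let $J$ be a word with at most $k$ distinct letters, obtained by appending a letter $j$ to a word $I$. We claim that
\begin{equation}\label{eq:Q}
Q_J\ge P_J/2\qquad\text{and}\qquad Q_J\ge\theta P_I.
\end{equation}
The first inequality follows from Step 4, and so does the second if $m\ge1$. Suppose $m=0$. If $j$ occurs in $I$, then $P_J=P_I$ and the second inequality follows from the first. Otherwise $I$ has at most $k-1$ distinct letters. Given $I\subseteq S(\w_t)$, Step 5 then deletes an element outside $I$ and adds $j$ with probability at least $\kappa/(kd)$.

We first bound the bias. Let $c(\w)=\E\hc(\w)=\sum_Jc_J(\w)$. Every word in $S(\w)$ that is not tame has exactly one boundary word as a prefix. By \eqref{eq:words}, the words having a given prefix $J$ contribute at most $A_{|J|}|w_Jx_J|$ in absolute value to the expansion of $\ell(\w\cdot\x)$. A boundary word satisfies $|w_J|<\gamma|x_J|/P_J$. Hence
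\[
0\ \le\ \ell(\w\cdot\x)-a_0-c(\w)\ \le\ 2\sum_{J\text{ boundary}}A_{|J|}|w_Jx_J|\ \le\ 2\gamma\sum_{J\subseteq S(\w),\ |J|\ge1}A_{|J|}\frac{x_J^2}{P_J}.
\]
Averaging over $\w\sim D$ cancels the denominators. By \eqref{eq:words},
\begin{equation}\label{eq:bias}
a_0+c(\w)\le\ell(\w\cdot\x)\ \text{ for all }\w,\qquad\E_{\w\sim D}\,\ell(\w\cdot\x)\le a_0+\E_{\w\sim D}\,c(\w)+2\gamma A.
\end{equation}

Next we bound the size of the costs. We always have $|c_J(\w)|\le A_{|J|}|w_Jx_J|$, and $c_J(\w)\ne0$ only if $J$ is a tame word $I$ followed by one letter. By \eqref{eq:Q} and tameness,
\[
|\hc(\w)|\ \le\ \sum_{n\ge1}A_n\sum_{\substack{I\text{ tame}\\|I|=n-1}}\frac{|w_Ix_I|}{\theta P_I}\sum_j|\w(j)\x(j)|\ \le\ \sum_{n\ge1}A_n\sum_{|I|=n-1}\frac{w_I^2}{\theta\gamma}\ \le\ \frac1\eta .
\]
Thus \eqref{eq:hedge} applies. For the second moment, use Cauchy--Schwarz together with $\sum_{|J|\ge1}A_{|J|}w_J^2\le A$ to get
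\[
\hc(\w)^2\ \le\ A\sum_{J\subseteq S(\w)\cap S_t,\ |J|\ge1}A_{|J|}\,x_J^2/Q_J^2 .
\]
When $\w\sim D$ is independent of $S_t$, the word $J$ occurs in this sum with probability $P_JQ_J$. So \eqref{eq:Q} and \eqref{eq:words} give $\E\,\E_{\w\sim D}\hc(\w)^2\le2A^2$.

Now take expectations in \eqref{eq:hedge} and apply \eqref{eq:bias}. Replacing the comparator by a net point costs at most $A$ in total, and Step 5 costs at most $\kappa AT$. The regret is therefore at most
\[
\frac\Lambda\eta+2\eta A^2T+2\gamma AT+A+\kappa AT\ \le\ \frac{A\Lambda}{\theta\gamma}+4\gamma AT+A+\kappa AT\ \le\ 5A\sqrt{\Lambda T/\theta}+\kappa AT.\qedhere
\]
\end{proof}

The logistic loss $\ln(1+e^{-yz})$ and the loss $\ln\cosh(z-y)$ are holomorphic and uniformly bounded on $|z|\le3/2$. They satisfy \eqref{eq:series} with $A=O(1)$, so one extra feature gives $\tilde O(\sqrt{dkT})$ regret for both. A loss with singularities closer to the real axis has to be approximated first.

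\begin{theorem}\label{thm:sufficient}
For every regression loss $\phi$ and every $m\ge0$, we have $\delta_m(\phi)\ge\beta(\phi)/22$.
\end{theorem}
\begin{proof}
It suffices to treat $m=0$ and $T\ge2$. Suppose $\phi$ is bounded and holomorphic on $\Omega_\beta$, where $0<\beta\le1$. Implied constants depend only on $\phi$ and $\beta$. Fix a label $y$. The map
\[
t=s+iv\ \longmapsto\ z=\tanh(t/2)=\frac{\sinh s+i\sin v}{\cosh s+\cos v}
\]
takes the strip $|v|<\pi/2$ conformally onto the unit disc, and satisfies $|\im z|\le(1-|\re z|)\tan|v|$. For $|v|\le b:=\beta/2$ we have $\tan|v|<\beta$, so $z-y\in\Omega_\beta$. Thus $F(t)=\phi(\tanh(t/2)-y)$ is bounded and holomorphic on $|\im t|\le b$.

For $\lambda>0$ define the entire function
\[
F_\lambda(t)\ =\ \int_\R F(s)\,\frac{\sin\lambda(s-t)}{\pi(s-t)}\,e^{-(s-t)^2}\,ds.
\]
It is real on $\R$. Since $|\sin(\lambda\zeta)/\zeta|\le\lambda e^{\lambda|\im\zeta|}$, it is $O(e^{2\lambda})$ on $|\im t|<\pi/2$. For real $t$, put $G(s)=F(t+s)e^{-s^2}$. Moving the contour down, and then moving the term containing $e^{i\lambda s}$ up across its pole at $0$, gives
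\[
F_\lambda(t)=\int_{\R-ib}G(s)\frac{e^{i\lambda s}-e^{-i\lambda s}}{2\pi is}\,ds
=G(0)+\int_{\R+ib}\frac{G(s)e^{i\lambda s}}{2\pi is}\,ds-\int_{\R-ib}\frac{G(s)e^{-i\lambda s}}{2\pi is}\,ds .
\]
Hence $F_\lambda(t)=F(t)+O(\epsilon)$ on $\R$, where $\epsilon=e^{-b\lambda}$.

Define $H$ on the unit disc by $H(\tanh(t/2))=F_\lambda(t)$, and let $\ell(z,y)=H((1-\epsilon)z)$. Since $\phi$ is Lipschitz, $|\ell(z,y)-\phi(z-y)|=O(\epsilon)$ for $z\in[-1,1]$. By Cauchy's estimate, the Taylor coefficients of $H$ are $O(e^{2\lambda})$. As $\sum_nn(1-\epsilon)^n\le\epsilon^{-2}\le e^\lambda$, condition \eqref{eq:series} holds with $A=O(e^{3\lambda})$. Take $\lambda=\frac1{11}\ln T$ and apply Theorem~\ref{thm:series} to $\ell$. The regret for $\phi$ is
\[
O\big(k\sqrt{d\ln(3dT)}\;T^{31/33}+T^{1-\beta/22}\big)\ =\ O\big(d^2\,T^{1-\beta/22}\big).\qedhere
\]
\end{proof}

With twice the budget the learner can average two experts. For a strongly convex loss, the gain from averaging pays for the error of a polynomial approximation of \emph{fixed} degree.

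\begin{theorem}\label{thm:double}
Suppose $\phi''$ is continuous and positive on $[-2,2]$. Then there is an integer $n$ such that $R_\phi(k,2k,d,T)=O(d^nk\ln(3dT)\,T^{2/3})$. Both $n$ and the implied constant depend only on $\phi$.
\end{theorem}
\begin{proof}
Let $\mu=\min\phi''>0$. By the Weierstrass theorem there is a polynomial $\psi$, of degree at most some $n\ge1$, such that $\chi=\phi-\psi$ satisfies $0\le\chi''\le\mu/4$ on $[-2,2]$. For $z,y\in[-1,1]$ define the polynomial
\[
\ell_{z,y}(s)\ =\ \psi(s-y)+\chi(z-y)+\chi'(z-y)(s-z)\ =\ \sum_{j=0}^nb_j(z,y)s^j.
\]
Then $\sum_j|b_j(z,y)|\le B$ for a constant $B$, and for $|s|\le1$,
\begin{equation}\label{eq:sandwich}
\phi(s-y)-\tfrac\mu8(s-z)^2\ \le\ \ell_{z,y}(s)\ \le\ \phi(s-y).
\end{equation}
If $z,z'\in[-1,1]$ are i.i.d., strong convexity and \eqref{eq:sandwich} give
\begin{equation}\label{eq:midpoint}
\E\,\phi\big(\tfrac{z+z'}2-y\big)\ \le\ \E\,\phi(z'-y)-\tfrac\mu8\E(z-z')^2\ \le\ \E\,\ell_{z,y}(z').
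\end{equation}

Run Hedge on $\cW$. In each round, draw $\w,\w'$ independently from $D_t$, and write $z=\w\cdot\x$ and $z'=\w'\cdot\x$. With probability $1-\kappa$, query $S(\w)\cup S(\w')$, predict $(z+z')/2$, and set all costs to zero. Otherwise, query $S(\w)\cup U$ for a uniformly random $k$-subset $U$, predict $0$, and charge each $\bv\in\cW$ the cost
\[
\hc(\bv)\ =\ \frac1\kappa\sum_{J\subseteq S(\bv)\cap U,\ |J|\le n}\frac{b_{|J|}(z,y)\,v_Jx_J}{\Pr[J\subseteq U]} .
\]
Each denominator $\Pr[J\subseteq U]$ is at least $d^{-n}$, so $|\hc|\le Bd^n/\kappa$ and $\E\hc^2\le B^2d^{2n}/\kappa$. Also $\E\hc(\bv)=\E\,\ell_{z,y}(\bv\cdot\x)$. By \eqref{eq:sandwich} this is at most the loss of $\bv$. By \eqref{eq:midpoint}, the learner's expected loss exceeds its average over $\bv\sim D_t$ by at most $2\kappa$. With $\kappa=T^{-1/3}$ and $\eta=\kappa^2/(Bd^n)$, inequality \eqref{eq:hedge} bounds the regret by $Bd^n(\Lambda+1)T^{2/3}+2T^{2/3}+1$.
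\end{proof}

\section{Information-theoretic lower bound}

In this section we show that small regret forces the high-order differences of $\phi$ to be small, and that this in turn forces analyticity. The hard distribution has exponentially many candidate regressors and the following properties.
\begin{enumerate}
\item On most examples all candidates make the same, optimal, prediction. To match it, the learner must spend nearly its whole budget on one candidate.
\item On rare examples the candidates disagree, and a parity constraint gives one hidden candidate an advantage equal to an $r$th difference of $\phi$.
\item The learner's $m$ spare features cannot reliably tell the two kinds of example apart. So nonlinear predictions gain only a second-order amount from the rare examples.
\end{enumerate}

\begin{construction}\label{con:hard}
The parameters are integers $m\ge0$, $r\ge1$ and $q\ge4g$, where $g=4m+1$, and reals
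\[
0<\tau\le\tfrac12,\qquad|u|\le2-\tau,\qquad0<h\le\frac{\tau}{rg\sqrt q}.
\]
Put $k=rg+1$ and $d=qrg+1$, and
\[
\Delta=|\nabla_h^r\phi(u)|,\qquad\nu=\min\{\phi(-\tau/2),\phi(\tau/2)\},\qquad N=\Big(\frac q{2g}\Big)^r,\qquad\epsilon=\frac{\nu\Delta^2}{5g^2}.
\]
Let $z_0=1-\tau$ if $u\ge0$, and $z_0=\tau-1$ otherwise. Choose $\xi_-,\xi_+\in(0,\tau/2]$ with $\phi(-\xi_-)=\phi(\xi_+)=\nu$.

There is one \emph{offset feature}, equal to $\sigma_0\sqrt{1-\tau}$ for a bit $\sigma_0\in\{0,1\}$. The other features form $r$ \emph{layers}, each made of $q$ \emph{blocks} of $g$ features. Block $j$ of layer $i$ encodes a sign $s_{ij}$ as follows. A uniformly random position, the \emph{carrier}, receives $s_{ij}$. The other $4m$ positions receive a uniformly random arrangement of $2m$ plus ones and $2m$ minus ones. All entries are then multiplied by $\sqrt{\tau/(qrg)}$. These choices are independent across blocks and independent of everything else. There are two kinds of example.
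\begin{itemize}
\item In an \emph{ordinary} example, $\sigma_0\in\{0,1\}$, $\sigma_1,\ldots,\sigma_r\in\{-1,1\}$ and $\xi\in[-\xi_-,\xi_+]$ are independent and uniform. We set $s_{ij}=\sigma_i$ for all $i,j$. The label is $y=z-\xi$, where $z=z_0\sigma_0+h\sum_{i=1}^r\sigma_i$.
\item In a \emph{rare} example, $\sigma_0=1$, the $s_{ij}$ are independent and uniform, and $y=z_0-u$.
\end{itemize}
Under $\cP_0$, an example is rare with probability $\epsilon$ and ordinary otherwise. For $\ba\in[q]^r$, the distribution $\cP_\ba$ is the same, except that the law of a rare example is conditioned on $\prod_is_{ia_i}$ having the sign opposite to that of $\nabla_h^r\phi(u)$.
\end{construction}

All examples satisfy $\|\x\|\le1$, and $|y|\le1$ because $hr\le\tau/2$. Since $\phi$ is $1$-Lipschitz, we have $\Delta\le h\le1/4$ and $\nu\le1/4$. In particular, $\epsilon\le\nu\Delta/20<1/10$.

\begin{theorem}\label{thm:differences}
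With the parameters of Construction~\ref{con:hard}, for every positive integer $T\le\Delta N/8$,
\[
R_\phi(k,k+m,d,T)\ \ge\ \frac{\nu\Delta^3}{20g^2}\,T.
\]
\end{theorem}
\begin{proof}
Let $\Phi(t)=\E\phi(t+\xi)$. On an ordinary example, $\xi$ is independent of the features, so a prediction $\hy$ has expected loss $\Phi(\hy-z)$. We first check that
\begin{equation}\label{eq:growth}
\Phi(t)\ \ge\ \Phi(0)+\nu t^2\qquad(|t|\le2).
\end{equation}
For $0\le t\le\xi_-$, convexity and $\phi(0)=0$ give
\[
\Phi'(t)=\frac{\phi(t+\xi_+)-\phi(t-\xi_-)}{\xi_++\xi_-}\ \ge\ \frac{\nu(1+t/\xi_+)-\nu(1-t/\xi_-)}{\xi_++\xi_-}=\frac{\nu t}{\xi_+\xi_-}.
\]
For $t\ge\xi_-$ it follows that $\Phi'(t)\ge\nu/\xi_+\ge4\nu$. So $\Phi'(t)\ge2\nu t$ on $[0,2]$. Negative $t$ is symmetric, and \eqref{eq:growth} follows.

For $\ba\in[q]^r$, let $\w_\ba$ have weight $z_0/\sqrt{1-\tau}$ on the offset feature, weight $h\sqrt{qrg/\tau}$ on each feature of the blocks $(i,a_i)$, and weight zero elsewhere. It is $k$-sparse, and
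\[
\|\w_\ba\|^2=1-\tau+h^2qr^2g^2/\tau\le1,\qquad\w_\ba\cdot\x=z_0\sigma_0+h\sum_is_{ia_i}.
\]
Let $\bar\phi=\E\phi(u+h(s_1+\cdots+s_r))\le2$, for independent uniform signs $s_i$. Under $\cP_0$, every $\w_\ba$ has expected loss $L_0:=(1-\epsilon)\Phi(0)+\epsilon\bar\phi$. By \eqref{eq:difference}, the expected loss of $\w_\ba$ under $\cP_\ba$ is $L_0-\epsilon\Delta$.

We claim that for every set $S$ of at most $k+m$ features, and every prediction $\hy\in[-1,1]$ that is a function of $\x(S)$,
\begin{equation}\label{eq:null}
\E_{\cP_0}\,\phi(\hy-y)\ \ge\ L_0-\epsilon\Delta/2.
\end{equation}

Suppose first that $S$ contains the support of some $\w_\bb$, and hence at most $m$ other features. Consider $n\le m$ positions of a block, and a pattern on them with $n_+$ plus signs and $n_-$ minus signs. The block is uniform among sign vectors with the encoded sum. So the probabilities of this pattern when the block encodes $+1$ and $-1$ are in the ratio
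\[
\frac{2m+1-n_-}{2m+1-n_+}\ \in\ \big[e^{-n/(m+1)},\ e^{n/(m+1)}\big].
\]
The blocks $(i,b_i)$ have the same joint law in ordinary and rare examples. Given these blocks, the remaining blocks are independent in both cases. The offset feature contributes a factor of at most $2$. Hence every value of $\x(S)$ is at most $2e<6$ times as likely in a rare example as in an ordinary one.

Let $V=\hy-\w_\bb\cdot\x$, a function of $\x(S)$ with $|V|\le2$. Use \eqref{eq:growth} on ordinary examples and the Lipschitz property on rare ones. This gives
\[
\E_{\cP_0}\phi(\hy-y)-L_0\ \ge\ \E_{\rm ord}\big[(1-\epsilon)\nu V^2-6\epsilon|V|\big]\ \ge\ -\frac{9\epsilon^2}{(1-\epsilon)\nu}\ \ge\ -\frac{\epsilon\Delta}2 .
\]

Suppose next that $S$ contains no such support. We show that $\E_{\rm ord}(\hy-z)^2\ge h^2/g^2$. If $S$ omits the offset feature, then $\hy$ does not depend on $\sigma_0$, and the expectation is at least $z_0^2/4\ge h^2$. Otherwise, $S$ has at most $rg+m$ features in the layers, and some layer has no block contained in $S$. We may choose such a layer $i$ that holds at most $g+m$ features of $S$: if one layer holds more, then another holds fewer than $g$. Let $n_j\le g-1$ be the number of features of $S$ in block $(i,j)$. For $m\ge1$, concavity of $n\mapsto\ln(1-n/g)$ shows that $S$ misses every carrier of layer $i$ with probability
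\[
\prod_j(1-n_j/g)\ \ge\ g^{-\sum_jn_j/(g-1)}\ \ge\ g^{-2}.
\]
For $m=0$ this probability is $1$. On this event $\x(S)$ does not depend on $\sigma_i$, so the average of $(\hy-z)^2$ over $\sigma_i$ is at least $h^2$. This proves the bound on $\E_{\rm ord}(\hy-z)^2$. By \eqref{eq:growth} and $\phi\ge0$,
\[
\E_{\cP_0}\phi(\hy-y)-L_0\ \ge\ (1-\epsilon)\nu h^2/g^2-2\epsilon\ \ge\ 0,
\]
which completes the proof of \eqref{eq:null}.

Now fix a learner. Say that a set $S$ \emph{hits} $\ba$ if it meets all $r$ blocks $(i,a_i)$. If $S$ does not hit $\ba$, then $(\x(S),y)$ has the same law under $\cP_\ba$ and $\cP_0$. Therefore the probability that one of $S_1,\ldots,S_T$ hits $\ba$ is the same whether the examples are drawn i.i.d.\ from $\cP_\ba$ or from $\cP_0$. A set of size at most $k+m\le2rg$ hits at most $(2g)^r$ of the $q^r$ vectors $\ba$, by the AM--GM inequality. Averaging under $\cP_0$ shows that some $\ba$ is hit with probability at most $T/N\le\Delta/8$.

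Draw the examples i.i.d.\ from this $\cP_\ba$, and condition on the past and on the learner's randomness. If $S_t$ does not hit $\ba$, the expected loss in round $t$ is at least $L_0-\epsilon\Delta/2$, by \eqref{eq:null}. In any case it is at least $(1-\epsilon)\Phi(0)\ge L_0-2\epsilon$. The expected regret against $\w_\ba$ is thus at least
\[
T\Big(\epsilon\Delta-\frac{\epsilon\Delta}2-2\epsilon\cdot\frac\Delta8\Big)\ =\ \frac{\epsilon\Delta T}4\ =\ \frac{\nu\Delta^3}{20g^2}\,T.\qedhere
\]
\end{proof}

Suppose that $R_\phi(k,k+m,d,T)\le Kd^KT^{1-\delta}$ for these $k,m,d$ and all $T$, where $K\ge1$ and $0<\delta\le1$. Then
\begin{equation}\label{eq:decay}
\Delta^4\ \le\ 320\,K\,d^{K+2}\,\nu^{-1}N^{-\delta}.
\end{equation}
This is immediate if $\Delta N<8$. Otherwise it follows from Theorem~\ref{thm:differences} with $T=\lfloor\Delta N/8\rfloor$, because $T^\delta\ge(\Delta/16)N^\delta$ and $g\le d$.

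So a no-regret algorithm makes the $r$th differences of $\phi$ decay exponentially in $r$. The next lemma turns the rate of decay into a proportional radius of analyticity.

\begin{lemma}\label{lem:analytic}
Let $0<\alpha\le1$, and let $f:[-2,2]\to[-M,M]$ be Lipschitz. Suppose that $|\nabla_h^rf(u)|\le Me^{-\alpha r}$ whenever $r\ge1$, $0<h\le1/r$ and $|u|\le1$. Then on the disc $|\zeta|<\alpha/2000$ there is a holomorphic function that agrees with $f$ at real points and is bounded by $C_\alpha M$, where $C_\alpha$ depends only on $\alpha$.
\end{lemma}
\begin{proof}
Assume $M=1$, and extend $f$ to a Lipschitz function supported in $[-3,3]$ with $|f|\le1$. Its Fourier transform $\hat f(\xi)=\int f(t)e^{-i\xi t}dt$ is bounded by $6$, and is integrable because $f,f'\in L^2$. Implied constants depend only on $\alpha$.

We first show that $f$ has small correlation with Gaussian wave packets. Let $\lambda\ge160$, $\lambda/2\le|\omega|\le2\lambda$ and $|u|\le0.4$, and let $G(t)=t^je^{i\omega t-\lambda t^2}$ with $j\in\{0,1\}$. We claim that
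\begin{equation}\label{eq:packet}
\int f(u+t)G(t)\,dt\ =\ O(e^{-\alpha\lambda/500}).
\end{equation}
Put $r=\lfloor\lambda/160\rfloor$ and $h=\pi/(2|\omega|)$. Then $rh<0.02$ and $2rh^2\le1/(8\lambda)$. Let $X$ be binomial with $2r$ trials and success probability $\cos^2\theta$, and define
\[
F(\theta)\ =\ \Pr[X\le\alpha r/2]\ =\sum_{l\le\alpha r/2}\binom{2r}l\cos^{2l}\theta\,\sin^{4r-2l}\theta .
\]
Then $F(\theta)=H(\theta)\sin^r\theta$ for a trigonometric polynomial $H$ of degree at most $3r$. We have
\begin{equation}\label{eq:filter}
|H(\theta)|\le2^{\alpha r/2},\qquad0\le1-F(\theta)\le2^{-\alpha r/2}e^{2r\cos^2\theta}.
\end{equation}
For the first bound, let $s=|\sin\theta|>0$ and $z=s/(1+s)$. Then $\E z^X=s^{2r}$, so Markov's inequality gives $F(\theta)\le z^{-\alpha r/2}s^{2r}\le2^{\alpha r/2}s^r$. The second bound is Markov's inequality with $\E2^X=(1+\cos^2\theta)^{2r}$.

Define $f^\sharp$ by $\widehat{f^\sharp}(\xi)=F(h\xi)\hat f(\xi)$. Since $F$ has degree at most $4r$ and $|F|\le1$, we have $|f^\sharp|\le9r$ everywhere. The operator $\nabla_h$ has multiplier $i\sin(h\xi)$, so
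\[
f^\sharp(t)=i^{-r}\sum_{|n|\le3r}H_n\,\nabla_h^rf(t+nh),
\]
where the Fourier coefficients $H_n$ of $H$ are at most $2^{\alpha r/2}$ in absolute value. For $|t|\le0.9$ the hypothesis applies to every term, giving $|f^\sharp(t)|\le7r\,2^{-\alpha r/2}$. Splitting the integral at $|t|=1/2$ yields
\[
\int f^\sharp(u+t)G(t)\,dt\ =\ O\big(r2^{-\alpha r/2}+re^{-\lambda/4}\big).
\]
For the remainder $f-f^\sharp$, note that $|\hat G(-\xi)|=O\big((1+|\xi+\omega|)e^{-(\xi+\omega)^2/(4\lambda)}\big)$. Since $\cos(h\omega)=0$, we also have $2r\cos^2(h\xi)\le2rh^2(\xi+\omega)^2\le(\xi+\omega)^2/(8\lambda)$. Fourier inversion and \eqref{eq:filter} give
\[
\Big|\int(f-f^\sharp)(u+t)G(t)\,dt\Big|\ \le\ \frac6{2\pi}\int(1-F(h\xi))\,|\hat G(-\xi)|\,d\xi\ =\ O(\lambda2^{-\alpha r/2}).
\]
This proves \eqref{eq:packet}, because $(\ln2)/320>1/500$.

We now rebuild $f$ from wave packets. Define
\[
W_\lambda(t)=\frac{\sin\lambda t}{\pi t}e^{-\lambda t^2},\qquad f_\lambda(\zeta)=\int f(t)W_\lambda(t-\zeta)\,dt.
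\]
Each $f_\lambda$ is entire. We have $\hat W_\lambda(\xi)=\Pr[|\xi+Z|\le\lambda]$, where $Z$ is a centered Gaussian of variance $2\lambda$. By dominated convergence, $f_\lambda\to f$ on $\R$ as $\lambda\to\infty$. Differentiating the kernel gives, for real $t$ and $v$,
\[
\partial_\lambda W_\lambda(t-iv)\ =\ \frac1{2\pi}\sum_\pm(1\pm v\pm it)\,e^{\pm\lambda v+\lambda v^2}\,e^{i(\pm1+2v)\lambda t-\lambda t^2}.
\]
Let $\zeta=u+iv$ with $|\zeta|<\alpha/2000$. Applying \eqref{eq:packet} with $\omega=(\pm1+2v)\lambda$ gives
\[
|\partial_\lambda f_\lambda(\zeta)|\ =\ O\big(e^{2\lambda|v|-\alpha\lambda/500}\big)\ =\ O(e^{-\alpha\lambda/1000}).
\]
This is integrable over $\lambda\ge160$, and $f_{160}(\zeta)=O(1)$. So $f_\lambda$ converges uniformly on the disc to a holomorphic function of size $O(1)$.
\end{proof}

\begin{theorem}\label{thm:necessary}
Let $\phi$ be a regression loss satisfying \eqref{eq:noregret} for some $m\ge0$ and $\delta\in(0,1]$. Then $\phi(u)\ge\mu|u|^p$ on $[-2,2]$ for some $\mu>0$ and $p\ge1$. For every such $p$,
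\[
\beta(\phi)\ \ge\ \frac{\delta}{32000\,(p+4)\,(4m+1)^{3/2}} .
\]
\end{theorem}
\begin{proof}
Given $u_0\in(-2,2)$, put $\tau=(2-|u_0|)/4$, $L=\tau/(2g^{3/2})$ and $f(t)=\phi(u_0+Lt)$. Then $|f|\le2$ on $[-2,2]$. Use Construction~\ref{con:hard} with $q=4g$, so that $N=2^r$ and $d=4rg^2+1$. Every $r\ge1$, $0<h\le L/r$ and $u$ with $|u-u_0|\le L$ is admissible. Since $\ln2>1/2$, inequality \eqref{eq:decay} gives
\begin{equation}\label{eq:decay2}
|\nabla_h^r\phi(u)|^4\ \le\ C_1\,\nu^{-1}e^{-\delta r/2},
\end{equation}
where $C_1$ depends only on $K$, $m$ and $\delta$.

Taking $u_0=0$ and applying Lemma~\ref{lem:analytic} with $\alpha=\delta/8$ shows that $\phi$ is analytic at $0$. Its only zero therefore has finite order, which proves the first assertion.

Now let $u_0$ be arbitrary. We have $\nu\ge\mu(\tau/2)^p$ and $|\nabla_h^r\phi(u)|\le h\le\tau$. Multiplying \eqref{eq:decay2} by the $p$th power of the latter inequality removes the dependence on $\tau$:
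\[
|\nabla_h^r\phi(u)|^{p+4}\ \le\ 2^pC_1\mu^{-1}e^{-\delta r/2}.
\]
So Lemma~\ref{lem:analytic} applies to $f$ with $\alpha=\delta/(2p+8)$ and with $M$ independent of $u_0$. It extends $\phi$ to the disc about $u_0$ of radius
\[
\frac{L\alpha}{2000}\ =\ \beta\,(2-|u_0|),\qquad\text{where}\quad\beta=\frac{\delta}{32000(p+4)g^{3/2}},
\]
with a bound independent of $u_0$. When two of these discs overlap, their intersection is connected and contains a real interval, so the two extensions agree on it. The discs cover $\Omega_\beta$, and the theorem follows.
\end{proof}

\paragraph{Parameter settings for hard instances.}
Theorem~\ref{thm:differences} also gives explicit bounds. For absolute loss take $u=0$, $\tau=1/2$, $r$ even, and $h$ as large as allowed. On the grid $2h\mathbb Z$, the function $\nabla_h^2\phi$ equals $h$ at $0$ and vanishes elsewhere. Hence $\Delta=h\,2^{2-r}\binom{r-2}{r/2-1}\ge h/r$, and the regret is at least $T/\poly(d)$ for all $T\le N/\poly(d)$. For $k'=k$ we have $N=\big(\frac{d-1}{2(k-1)}\big)^{k-1}$. The exponential dependence on $k$, which for square loss appears only in the running time, now appears in the number of examples.

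We can also let the surplus $m$ grow. Suppose some learner has regret at most $Kd^KT^{1-\delta}$, with $0<\delta\le1$, using $k'=k+o(k)$ features. Then $\phi$ is infinitely differentiable on $(-2,2)$. To see this, fix $r$ and $\tau$, take $q=2g^2$, and let $m\to\infty$. Since $m/k\to1/(4r)$, the learner eventually uses at most $k+m$ features. Here $N=g^r$ and $d=2rg^3+1$, so \eqref{eq:decay} gives $\Delta^4=O(g^{3K+6-\delta r})$ whenever $h\le\tau/(\sqrt2\,rg^2)$. Choosing $g$ of order $h^{-1/2}$ yields
\[
\sup_{|u|\le2-\tau}|\nabla_h^r\phi(u)|=O(h^s)\quad\text{as }h\to0,\qquad\text{where }s=(\delta r-3K-6)/8 .
\]
A continuous function on a compact interval whose $r$th differences are uniformly $O(h^s)$, with $0<s\le r$, has continuous derivatives of every order less than $s$ \citep[Chapter 6]{DL}. Since $r$ and $\tau$ are arbitrary, the claim follows. For example, the loss $u^2+|u|^3$ has no no-regret algorithm with $k+o(k)$ features, although it has one with $2k$ features by Theorem~\ref{thm:double}.

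\section{Conclusions}

With a constant number of spare features, the no-regret guarantee of \citet{FKK} extends to exactly those regression losses that are bounded and holomorphic on a rhombus. The slope of the rhombus determines the best regret exponent up to constant factors.

The main remaining question concerns larger budgets. We do not know where between $k+o(k)$ and $2k$ features a loss such as $u^2+|u|^3$ becomes learnable. Nor do we know whether absolute loss has a no-regret algorithm with $O(k)$ features, or with the $O(k\log d)$ features allowed in the hardness result of \citet{FKK}.

\begin{thebibliography}{99}

\bibitem[Arora et~al.(2012)]{AHK}
S.~Arora, E.~Hazan, and S.~Kale.
The multiplicative weights update method: a meta-algorithm and applications.
\emph{Theory of Computing}, 8:121--164, 2012.

\bibitem[Auer et~al.(2002)]{ACFS}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
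The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Bullins et~al.(2016)]{BHK}
B.~Bullins, E.~Hazan, and T.~Koren.
The limits of learning with missing data.
In \emph{NIPS}, 2016.

\bibitem[Cao et~al.(2026)]{Cao}
X.~Cao, J.~Li, L.~Liang, M.~Xu, and X.~Zhang.
New lower bound and upper bounds on the regret for online sparse linear regression.
arXiv:2610.11551, 2026.

\bibitem[Cesa-Bianchi et~al.(2010)]{CSS}
N.~Cesa-Bianchi, S.~Shalev-Shwartz, and O.~Shamir.
Online learning of noisy data with kernels.
In \emph{COLT}, 2010. arXiv:1005.2296.

\bibitem[Delort(1992)]{Delort}
J.-M. Delort.
\emph{F.B.I. Transformation: Second Microlocalization and Semilinear Caustics}.
Lecture Notes in Mathematics 1522. Springer, 1992.

\bibitem[DeVore and Lorentz(1993)]{DL}
R.~A. DeVore and G.~G. Lorentz.
\emph{Constructive Approximation}. Springer, 1993.

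\bibitem[Foster et~al.(2016)]{FKK}
D.~Foster, S.~Kale, and H.~Karloff.
Online sparse linear regression.
In \emph{COLT}, 2016. arXiv:1603.02250.

\bibitem[Herrmann(1971)]{Herrmann}
O.~Herrmann.
On the approximation problem in nonrecursive digital filter design.
\emph{IEEE Transactions on Circuit Theory}, 18(3):411--413, 1971.

\bibitem[Ito et~al.(2017)]{Ito}
S.~Ito, D.~Hatano, H.~Sumita, A.~Yabe, T.~Fukunaga, N.~Kakimura, and K.~Kawarabayashi.
Efficient sublinear-regret algorithms for online sparse linear regression with limited observation.
In \emph{NIPS}, 2017.

\bibitem[Kale et~al.(2017)]{KKLP}
S.~Kale, Z.~Karnin, T.~Liang, and D.~P\'al.
Adaptive feature selection: computationally efficient online sparse linear regression under RIP.
In \emph{ICML}, 2017.

\bibitem[Li et~al.(2025)]{Li}
J.~Li, S.~Liao, Z.~Xu, and L.~Nie.
A polynomial-time algorithm for online sparse linear regression with improved regret bound under weaker conditions.
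arXiv:2510.27177, 2025.

\bibitem[Nacu and Peres(2005)]{NacuPeres}
\c{S}.~Nacu and Y.~Peres.
Fast simulation of new coins from old.
\emph{Annals of Applied Probability}, 15(1A):93--115, 2005.

\bibitem[Saad and Blanchard(2021)]{SaadBlanchard}
E.~M. Saad and G.~Blanchard.
Fast rates for prediction with limited expert advice.
In \emph{NeurIPS}, 2021.

\bibitem[Zolghadr et~al.(2013)]{Zolghadr}
N.~Zolghadr, G.~Bart\'ok, R.~Greiner, A.~Gy\"orgy, and C.~Szepesv\'ari.
Online learning with costly features and labels.
In \emph{NIPS}, 2013.

\end{thebibliography}

\end{document}
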